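# A Short Proof of the Recovery Guarantee for Stagewise Weak Pursuits

Claude

*Autonomous unpublished manuscript*

***Abstract*— Blumensath and Davies bounded the error of their stagewise weak gradient pursuit by a multiple of the error of an oracle that knows the $K$ most significant elements. They assumed unit norm columns and $\delta_{K+1}<\alpha/(\sqrt K+\alpha)$, where $\delta_{K+1}$ is a restricted isometry constant and $\alpha$ is the weakness parameter. We give a proof of a few lines that needs no pseudo inverse, exact recovery condition or near-orthogonality lemma. It works under the weaker condition $\delta_{K+1}<\min\{1/2,\alpha/\sqrt K\}$ and gives a constant that is no larger. The bound on the coefficient error follows directly. The guarantee concerns the last iterate with at most $K$ elements. We show that it can fail if the algorithm is instead halted as soon as it has $K$ elements.**

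***Index Terms*— Sparse Approximation, Gradient Pursuit, Weak Matching Pursuit, Stagewise Selection, Restricted Isometry Property.**

## I. Introduction

Sparse approximation seeks to explain an observation $\mathbf x=\mathbf\Phi\mathbf y+\mathbf n$ with only a few columns of a matrix $\mathbf\Phi\in\mathbb R^{M\times N}$. Greedy methods such as Orthogonal Matching Pursuit (OMP) collect these columns one at a time. The Stagewise Weak Conjugate Gradient Pursuit (SWCGP) of Blumensath and Davies [1] takes at once every column whose correlation with the residual is within a factor $\alpha$ of the largest, and then makes a single line search.

The main guarantee for this method [1, Theorem 3] compares its output $\hat{\mathbf x}$ with the orthogonal projection $\hat{\mathbf x}^\star$ of $\mathbf x$ onto the columns indexed by the $K$ largest entries of $\mathbf y$. If the columns have unit norm and

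$$\delta_{K+1}<\frac{\alpha}{\sqrt K+\alpha},\tag{1}$$

then, with the stopping rule of Subsection II-A, $\|\mathbf x-\hat{\mathbf x}\|_2\le c\|\mathbf x-\hat{\mathbf x}^\star\|_2$, where

$$c=\sqrt{1+\Big(\alpha\sqrt{(1-\delta_K)/K}-\delta_{K+1}/\sqrt{1-\delta_K}\Big)^{-2}}.\tag{2}$$

A bound on the coefficient error [1, Theorem 4] is deduced from this. The proof builds on Tropp's analysis of OMP [2] and on matrix estimates of Needell and Tropp [3].

In this paper we prove both results directly from the definition of the restricted isometry constants. The selection step is analysed by evaluating that definition at one pair of vectors.

### A. Paper Overview

Section II describes the algorithms and the stopping rule. Section III reviews earlier arguments and explains the simplification. The results are stated in Section IV. The whole proof of the main theorem is in Appendix I, and the coefficient bound is derived in Appendix II. Appendix III deals with runs that never stop.

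### B. Notation

As in [1], the columns $\phi_i$ of $\mathbf\Phi$ have unit norm throughout. We assume $1\le K<N$ and $0<\alpha\le1$, and abbreviate

$$a=\alpha/\sqrt K.$$

The restricted isometry constant $\delta_k$ is the smallest number such that

$$\big|\,\|\mathbf\Phi\mathbf z\|_2^2-\|\mathbf z\|_2^2\,\big|\le\delta_k\|\mathbf z\|_2^2\tag{3}$$

for all $\mathbf z$ with at most $k$ non-zero entries. It is non-decreasing in $k$. The standard unit vectors are $\mathbf e_j$. A set used as a subscript restricts a matrix or vector to those indices, and $\mathbf y_K$ is a best $K$-term approximation to $\mathbf y$.

## II. Greedy Pursuits

A *stagewise weak pursuit* starts from $\Gamma^{[0]}=\emptyset$, $\hat{\mathbf y}^{[0]}=\mathbf 0$ and $\mathbf r^{[0]}=\mathbf x$. Iteration $n$ has two steps.

1) Calculate $\mathbf g^{[n]}=\mathbf\Phi^T\mathbf r^{[n-1]}$ and set
$$\Gamma^{[n]}=\Gamma^{[n-1]}\cup\{i:|g^{[n]}_i|\ge\alpha\|\mathbf g^{[n]}\|_\infty\}.\tag{4}$$

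2) Choose $\hat{\mathbf y}^{[n]}$ supported on $\Gamma^{[n]}$ such that $\mathbf r^{[n]}=\mathbf x-\mathbf\Phi\hat{\mathbf y}^{[n]}$ satisfies $\|\mathbf r^{[n]}\|_2\le\|\mathbf r^{[n-1]}\|_2$.

Stagewise Weak OMP uses an orthogonal projection in step 2. SWCGP uses

$$\mathbf d^{[n]}=\mathbf g^{[n]}_{\Gamma^{[n]}}+\upsilon\,\mathbf d^{[n-1]},\qquad\hat{\mathbf y}^{[n]}=\hat{\mathbf y}^{[n-1]}+\beta\,\mathbf d^{[n]},\tag{5}$$

where the restricted gradient is padded with zeros and $\mathbf d^{[0]}=\mathbf 0$. Here $\upsilon$ makes $\mathbf\Phi\mathbf d^{[n]}$ orthogonal to $\mathbf\Phi\mathbf d^{[n-1]}$, and $\beta$ minimises $\|\mathbf r^{[n]}\|_2$. A coefficient left undetermined by these rules is set to zero. Since $\beta=0$ is a candidate, the residual norm cannot increase.

### A. The Stopping Rule

Theorem 4 of [1] stops the algorithm before it has more than $K$ elements, and its proof applies Theorem 3 to that iterate. We use the same rule: *the output is the last iterate with $|\Gamma^{[n]}|\le K$*. If SWCGP never exceeds $K$ elements, the output is the limit of its iterates. This limit exists when $\delta_K<1$ and is a least squares solution (Appendix III).

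The wording of [1, Theorem 3] could also mean halting as soon as $K$ elements have been selected. Under that reading the statement is false for SWCGP. Take $K=2$, $\alpha=1/2$ and three unit columns with $\langle\phi_1,\phi_2\rangle=1/4$ and $\phi_3$ orthogonal to both. Then $\delta_3=1/4$, so (1) holds. For $\mathbf x=2\phi_1+\phi_2$ we have $\mathbf g^{[1]}=(9/4,\,3/2,\,0)^T$, and exactly the two correct elements are selected. However, $\hat{\mathbf y}^{[1]}$ is a multiple of $\mathbf g^{[1]}$ and hence differs from $(2,1,0)^T$. Thus $\mathbf r^{[1]}\ne\mathbf 0$, although $\hat{\mathbf x}^\star=\mathbf x$.

## III. Element Selection

Guarantees of this type rest on showing that a wrong element can only be selected when the residual is already small. This plan, and the orthogonal splitting of the residual used below, are due to Tropp [2]. Gribonval and Vandergheynst [4] carried them over to general weak pursuits. In [1], the ratio of wrong to correct correlations is split into two terms. One is bounded through $\|\mathbf\Phi_{\Gamma}^\dagger\phi_j\|_1$ and matrix norm estimates from [3], and the other through a singular value estimate from [2].

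The shortest arguments we know are those for OMP by Maleh [5] and by Mo and Shen [6]. Versions for weak selection were given by Hernández and Vera [7] and by Yang and de Hoog [8], and noise is included in [5] and [8]. All of them combine two separate estimates. A near-orthogonality bound, such as that of [9], limits the wrong correlations, and a lower isometry estimate shows that some correct correlation is large. Better thresholds have been obtained with an angle lemma by Chang and Wu [10] and with a tuned polarisation identity by Mo [11].

Kim, Wang and Shim [12] used unit norm columns to reach $\delta_{K+1}<1/\sqrt K$, for $K\ge4$, in noiseless recovery by Orthogonal Least Squares. As far as we recall, their analysis contains an estimate of the same type as (11) below. We claim no priority for that inequality or for the threshold. Our contribution is the short route to the guarantee of [1].

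### A. One Estimate Instead of Two

Let $\mathbf h$ be a unit vector supported on the correct set, let $j$ be a wrong index, and put $s=\|\mathbf\Phi\mathbf h\|_2^2$. The usual near-orthogonality lemma is proved by writing (3) at $\mathbf h\pm\mathbf e_j$ and subtracting, which eliminates $s$. Earlier proofs must then guard separately against $s$ being small.

We omit the subtraction. The two inequalities, as they stand, bound the wrong correlation by $\delta_{K+1}s$ when $\delta_{K+1}\le1/2$. The selection rule bounds the same correlation from below by $as$, up to the oracle error. The two bounds are multiples of the same quantity and can be compared at once. A lower bound on $s$ is needed only to write down the final constant.

## IV. Recovery Analysis

*Theorem 1:* (Approximation error) Let $\mathbf\Phi$ have unit norm columns and let

$$\delta_{K+1}<\min\{1/2,\ \alpha/\sqrt K\}.\tag{6}$$

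Let $\mathbf x$ be arbitrary, let $\Gamma^\star$ be any set of $K$ indices, and let $\hat{\mathbf x}^\star$ be the orthogonal projection of $\mathbf x$ onto the range of $\mathbf\Phi_{\Gamma^\star}$. For every stagewise weak pursuit and every $n$ with $\Gamma^{[n+1]}\not\subset\Gamma^\star$,

$$\|\mathbf r^{[n]}\|_2\le c_0\|\mathbf x-\hat{\mathbf x}^\star\|_2,\qquad c_0=\sqrt{1+\frac1{(1-\delta_K)(a-\delta_{K+1})^2}}.\tag{7}$$

In particular, (7) holds for the last iterate with at most $K$ elements, since then $|\Gamma^{[n+1]}|>K$.

The proof is in Appendix I. The theorem contains [1, Theorem 3], with the stopping rule of Subsection II-A. Indeed, (1) reads $\delta_{K+1}<a/(1+a)$, which implies (6) because $a\le1$. Under (1) we also have $c_0\le c$, since

$$(a-\delta_{K+1})\sqrt{1-\delta_K}\ \ge\ a\sqrt{1-\delta_K}-\frac{\delta_{K+1}}{\sqrt{1-\delta_K}}\ >\ 0.$$

Theorem 1 also shows what survives if the algorithm is halted as soon as $|\Gamma^{[n]}|\ge K$. Either $\Gamma^{[n]}\not\subset\Gamma^\star$ and (7) holds, or $\Gamma^{[n]}=\Gamma^\star$. Hence (7) holds under this rule too, provided the last update is an orthogonal projection.

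The error in the coefficients is controlled as follows (see Appendix II).

*Theorem 2:* (Estimation error) Let $\mathbf\Phi$ have unit norm columns, let $\mathbf x=\mathbf\Phi\mathbf y+\mathbf n$, and put

$$\epsilon=\|\mathbf y-\mathbf y_K\|_2+\frac{\|\mathbf y-\mathbf y_K\|_1}{\sqrt K}+\|\mathbf n\|_2.$$

If $\delta_{2K}<1$ and $\kappa=\sqrt{(1+\delta_K)/(1-\delta_{2K})}$, then every $K$-sparse $\hat{\mathbf y}$ satisfies

$$\|\hat{\mathbf y}-\mathbf y\|_2\le\frac{\|\mathbf x-\mathbf\Phi\hat{\mathbf y}\|_2}{\sqrt{1-\delta_{2K}}}+(1+\kappa)\epsilon.\tag{8}$$

If (6) holds, then $\delta_{2K}<1$, and the output $\hat{\mathbf y}$ of SWCGP defined in Subsection II-A satisfies

$$\|\hat{\mathbf y}-\mathbf y\|_2\le(1+\kappa+\kappa c_0)\,\epsilon.\tag{9}$$

These are the two parts of [1, Theorem 4], with the quantity $\Omega$ there read as $\|\mathbf x-\mathbf\Phi\hat{\mathbf y}\|_2/\|\mathbf x\|_2$, as in its proof. For $\delta_{2K}\le1/2$ we have $\kappa\le\sqrt3$, so the constant in (9) is below $3+2c_0$. The corresponding constant in [1] is $3+6.5c$.

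The short proof gives little away, as a variant of the example in [6] shows. For $0\le\delta\le a$ with $\delta<1$, work in $\mathbb R^{K+1}$ and take $\phi_i=\mathbf e_i$ for $i\le K$, together with

$$\mathbf u=\frac{\mathbf e_1+\dots+\mathbf e_K}{\sqrt K},\qquad\phi_{K+1}=\delta\mathbf u+\sqrt{1-\delta^2}\,\mathbf e_{K+1},\qquad\mathbf x=\mathbf u+\frac{a-\delta}{\sqrt{1-\delta^2}}\,\mathbf e_{K+1}.$$

The extreme eigenvalues of the Gram matrix are $1\pm\delta$, so $\delta_{K+1}=\delta$. As $\mathbf g^{[1]}=(1,\dots,1,\alpha)^T/\sqrt K$, all $K+1$ elements are selected at once and the output is zero. With $\Gamma^\star=\{1,\dots,K\}$, any constant in (7) must therefore be at least

$$\sqrt{1+\frac{1-\delta^2}{(a-\delta)^2}}.$$

At $\delta=0$ this equals $c_0$. At $\delta=a$ no finite constant works, so the threshold in (6) cannot be raised when $K\ge4\alpha^2$. The case $\delta=0$, $\mathbf y=\mathbf x$ has $\epsilon\le2a$ and error at least one. The constant in (9) must thus grow with $K$, as the one derived in [1] also does.

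## V. Discussion and Conclusion

For unit norm columns, the deterministic recovery guarantees of [1] follow from the isometry inequality at $\mathbf h\pm\mathbf e_j$, the selection rule and Pythagoras' theorem. Table I compares this with earlier arguments. The normalisation is essential to our shortcut. It is a standing assumption in [1], but is not needed in [6] or [11]. We have not treated the separate result for random measurements [1, Theorem 5].

Table I: Arguments for correct element selection.

| Argument | Auxiliary results used | Condition |
|---|---|---|
| [1] | Splitting of the selection ratio, pseudo inverse bound, near-orthogonality, singular value bound | $\delta_{K+1}<a/(1+a)$ |
| [5], [6] ($\alpha=1$) | Near-orthogonality, lower bound on correct correlations | $\delta_{K+1}<1/(\sqrt K+1)$ |
| [7], [8] | As in the previous row | $\delta_{K+1}<a(1-\delta_K)$ |
| [11] ($\alpha=1$) | Tuned polarisation identity | $\delta_{K+1}<1/\sqrt{K+1}$ |
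| Appendix I | None | $\delta_{K+1}<\min\{1/2,a\}$ |

## Appendix I
## Proof of Theorem 1

Residual norms do not increase, so it suffices to treat the first $n$ with $\Gamma^{[n+1]}\not\subset\Gamma^\star$. Pick $j\in\Gamma^{[n+1]}\setminus\Gamma^\star$, and write $\delta=\delta_{K+1}$, $\mathbf g=\mathbf\Phi^T\mathbf r^{[n]}$ and $\mathbf r^\star=\mathbf x-\hat{\mathbf x}^\star$. Since $\Gamma^{[n]}\subset\Gamma^\star$,

$$\mathbf r^{[n]}=\mathbf r^\star+t\,\mathbf\Phi\mathbf h,\qquad\mathbf r^\star\perp\mathbf\Phi\mathbf h,\tag{10}$$

for some $t\ge0$ and some unit vector $\mathbf h$ supported on $\Gamma^\star$. Put $s=\|\mathbf\Phi\mathbf h\|_2^2$ and $q=\langle\phi_j,\mathbf\Phi\mathbf h\rangle$.

At the vectors $\mathbf h\pm\mathbf e_j$, inequality (3) reads $|s-1\pm2q|\le2\delta$. As $\delta\le1/2$,

$$|q|\le\delta-\tfrac12|s-1|\le\delta s.\tag{11}$$

Using $\|\mathbf h\|_1\le\sqrt K$, then the selection rule (4), and then (10) and (11),

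$$a\,ts=a\langle\mathbf h,\mathbf g\rangle\le\alpha\|\mathbf g\|_\infty\le|g_j|\le\delta\,ts+\|\mathbf r^\star\|_2.$$

Hence $ts\le\|\mathbf r^\star\|_2/(a-\delta)$. Since $s\ge1-\delta_K$,

$$\|\mathbf r^{[n]}\|_2^2=\|\mathbf r^\star\|_2^2+\frac{(ts)^2}{s}\le c_0^2\|\mathbf r^\star\|_2^2.\qquad\blacksquare$$

## Appendix II
## Proof of Theorem 2

Let $\tilde{\mathbf n}=\mathbf x-\mathbf\Phi\mathbf y_K$. We bound it by the standard block argument (see [3] and [9]). Split $\mathbf y-\mathbf y_K$ into blocks $\mathbf z_1,\mathbf z_2,\dots$ of $K$ entries in order of decreasing magnitude, the last possibly shorter. Then $\|\mathbf z_1\|_2\le\|\mathbf y-\mathbf y_K\|_2$ and $\|\mathbf z_{i+1}\|_2\le\|\mathbf z_i\|_1/\sqrt K$, so

$$\|\tilde{\mathbf n}\|_2\le\|\mathbf n\|_2+\sqrt{1+\delta_K}\sum_i\|\mathbf z_i\|_2\le\sqrt{1+\delta_K}\;\epsilon.$$

As $\hat{\mathbf y}-\mathbf y_K$ is $2K$-sparse,

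$$\sqrt{1-\delta_{2K}}\,\|\hat{\mathbf y}-\mathbf y_K\|_2\le\|\mathbf\Phi(\hat{\mathbf y}-\mathbf y_K)\|_2\le\|\mathbf x-\mathbf\Phi\hat{\mathbf y}\|_2+\|\tilde{\mathbf n}\|_2.$$

Together with $\|\mathbf y_K-\mathbf y\|_2\le\epsilon$, this proves (8).

Now assume (6), and let $\Gamma^\star$ be a set of $K$ indices containing the support of $\mathbf y_K$. A projection is a best approximation, so $\|\mathbf x-\hat{\mathbf x}^\star\|_2\le\|\tilde{\mathbf n}\|_2$. Theorem 1, or Appendix III if the run never stops, gives $\|\mathbf x-\mathbf\Phi\hat{\mathbf y}\|_2\le c_0\sqrt{1+\delta_K}\,\epsilon$. Inserting this into (8) proves (9).

It remains to check that (6) implies $\delta_{2K}<1$, a point left implicit in [1]. This is a routine averaging argument. Because the columns have unit norm,

$$Q(\mathbf z):=\|\mathbf\Phi\mathbf z\|_2^2-\|\mathbf z\|_2^2=\sum_{i\ne l}z_iz_l\langle\phi_i,\phi_l\rangle.$$

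Let $\mathbf z$ be supported on a set of size $m$, with $K+1\le m\le2K$. Averaging $|Q(\mathbf z_T)|\le\delta_{K+1}\|\mathbf z_T\|_2^2$ over its subsets $T$ of size $K+1$ gives

$$\frac{(K+1)K}{m(m-1)}\,|Q(\mathbf z)|\le\frac{K+1}{m}\,\delta_{K+1}\|\mathbf z\|_2^2.$$

Thus $\delta_{2K}\le2\delta_{K+1}<1$. $\blacksquare$

## Appendix III
## Runs That Never Stop

Suppose that $\delta_K<1$ and that SWCGP has $|\Gamma^{[n]}|\le K$ for all $n$. Then $\mathbf g^{[n]}\ne\mathbf 0$, since otherwise (4) would select all $N$ indices. We compare the conjugate step with a gradient step, as in [1, Theorem 2].

Write $\Gamma=\Gamma^{[n]}$, $\mathbf g=\mathbf g^{[n]}$, $\mathbf w=\mathbf\Phi_\Gamma\mathbf g_\Gamma$ and $\mathbf v^{[n]}=\mathbf\Phi\mathbf d^{[n]}$. By (5), $\mathbf v^{[n]}$ is the component of $\mathbf w$ orthogonal to $\mathbf v^{[n-1]}$. The previous line search gives $\mathbf r^{[n-1]}\perp\mathbf v^{[n-1]}$. Hence

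$$\langle\mathbf r^{[n-1]},\mathbf v^{[n]}\rangle=\|\mathbf g_\Gamma\|_2^2,\qquad\|\mathbf v^{[n]}\|_2^2\le\|\mathbf w\|_2^2\le(1+\delta_K)\|\mathbf g_\Gamma\|_2^2.$$

As $\Gamma$ contains an index of the largest entry of $\mathbf g$ in magnitude,

$$\|\mathbf r^{[n-1]}\|_2^2-\|\mathbf r^{[n]}\|_2^2=\frac{\|\mathbf g_\Gamma\|_2^4}{\|\mathbf v^{[n]}\|_2^2}\ge\frac{\|\mathbf g^{[n]}\|_\infty^2}{1+\delta_K}.$$

Summing over $n$ shows that $\mathbf g^{[n]}\to\mathbf 0$. The sets $\Gamma^{[n]}$ are eventually equal to a fixed set $\Gamma$, and $\mathbf\Phi_\Gamma^T\mathbf\Phi_\Gamma$ is invertible. So $\hat{\mathbf y}^{[n]}$ converges to a $K$-sparse $\hat{\mathbf y}$ with $\mathbf\Phi^T(\mathbf x-\mathbf\Phi\hat{\mathbf y})=\mathbf 0$. This vector minimises the residual over all of $\mathbb R^N$, and therefore satisfies (7) with constant one. $\blacksquare$

## References

[1] T. Blumensath and M. E. Davies, "Stagewise weak gradient pursuits," *IEEE Transactions on Signal Processing*, vol. 57, no. 11, pp. 4333–4346, 2009.

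[2] J. A. Tropp, "Greed is good: algorithmic results for sparse approximation," *IEEE Transactions on Information Theory*, vol. 50, no. 10, pp. 2231–2242, 2004.

[3] D. Needell and J. A. Tropp, "CoSaMP: Iterative signal recovery from incomplete and inaccurate samples," *Applied and Computational Harmonic Analysis*, vol. 26, no. 3, pp. 301–321, 2009.

[4] R. Gribonval and P. Vandergheynst, "On the exponential convergence of matching pursuits in quasi-incoherent dictionaries," *IEEE Transactions on Information Theory*, vol. 52, no. 1, pp. 255–261, 2006.

[5] R. Maleh, "Improved RIP analysis of orthogonal matching pursuit," arXiv:1102.4311, 2011.

[6] Q. Mo and Y. Shen, "A remark on the restricted isometry property in orthogonal matching pursuit," *IEEE Transactions on Information Theory*, vol. 58, no. 6, pp. 3654–3656, 2012.

[7] E. Hernández and D. Vera, "Greedy type algorithms for RIP matrices. A study of two selection rules," arXiv:1305.6954, 2013.

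[8] M. Yang and F. de Hoog, "New coherence and RIP analysis for weak orthogonal matching pursuit," arXiv:1405.3354, 2014.

[9] E. J. Candès, "The restricted isometry property and its implications for compressed sensing," *Comptes Rendus Mathématique*, vol. 346, pp. 589–592, 2008.

[10] L.-H. Chang and J.-Y. Wu, "An improved RIP-based performance guarantee for sparse signal recovery via orthogonal matching pursuit," arXiv:1401.0578, 2014.

[11] Q. Mo, "A sharp restricted isometry constant bound of orthogonal matching pursuit," arXiv:1501.01708, 2015.

[12] J. Kim, J. Wang, and B. Shim, "On the fundamental recovery limit of orthogonal least squares," arXiv:1910.10976, 2019.
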